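\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\sw}{\mathsf w}
\newcommand{\bfa}{\mathbf a}
\newcommand{\bfb}{\mathbf b}
\newcommand{\bfe}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bfg}{\mathbf g}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfv}{\mathbf v}
\newcommand{\bfw}{\mathbf w}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bfz}{\mathbf z}
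\newcommand{\bfF}{\mathbf F}
\newcommand{\bfM}{\mathbf M}
\newcommand{\bfR}{\mathbf R}

\title{Optimal convergence rates for continuous-time dropout\\ with balanced batch schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time dropout approximates a controlled differential equation in $\R^d$ by activating a random batch of neurons on each time interval of length $h$. With independent batches, the mean-square trajectory error is known to be $\cO(h)$. We keep the model, the hypotheses and the law of every batch, and couple the batches in time. For Lipschitz neurons and any bounded measurable control, the error becomes $\cO(h^2)$ if $d=1$, $\cO(h^2\log\frac1h)$ if $d=2$, and $\cO(h^{1+2/d})$ if $d\ge3$. The last bound holds for every realization, simultaneously for all times and all initial data in a ball. We prove that these rates are optimal. The coupling depends on the control, which is unavoidable, but not on the initial datum. For ReLU neural ODEs with $d\ge4$ the optimal rate is $h^{1+3/d}$, and for $\tanh$ or GELU we obtain $h^2$ in every dimension. The estimates for transported densities and training objectives improve accordingly.
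\end{abstract}

\tableofcontents

\section{Introduction}

The vector field of a neural ODE is a sum of many neurons. Continuous-time dropout replaces it by a rescaled partial sum, redrawn after each interval of length $h$. Álvarez-López and Hernández \cite[Theorem~3.1]{AH} proved that independent draws give a mean-square trajectory error of order $h$, for Lipschitz neurons and any bounded measurable control. In their estimate the law of a batch affects only the constant. The rate is that of Monte Carlo, and it makes the random model more expensive than the full one at high accuracy. Can the same model, using the same batches with the same probabilities, converge faster?

We show that it can, and we determine by how much. The only freedom left is the dependence between batches at different times. Cycling through the batches or reshuffling them does not help in the worst case, because a measurable control can change completely from one interval to the next. We use regularity in space instead. The error committed on each interval is a Lipschitz function of the initial datum, and many Lipschitz functions on a bounded set can be made to cancel better than they do under independent signs.

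\subsection{Contributions}

\begin{enumerate}
\item \textbf{Faster trajectory convergence.} Under the hypotheses of \cite[Theorem~3.1]{AH} on the field and the control, a suitable coupling of the batches replaces $h$ by $h^2$, $h^2\log\frac1h$ or $h^{1+2/d}$, for $d=1$, $d=2$ and $d\ge3$ respectively. Smoother fields and ReLU networks have better exponents (Theorem~\ref{th:main}).

\item \textbf{Matching lower bounds.} No random or deterministic schedule that serves all initial data does better (Theorem~\ref{th:lower}). The bounds agree up to constants, except for ReLU in dimension three, where a logarithmic gap remains. A law chosen without knowledge of the control cannot beat $h$ in the worst case (Proposition~\ref{prop:blind}).

\item \textbf{Transport and training.} The gain passes to Wasserstein distances, densities and objectives. For a finite-dimensional family of controls, we also bound the error of a control trained on one fixed schedule (Corollaries~\ref{cor:transport} and~\ref{cor:training}).
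\end{enumerate}

\subsection{Related work}

\paragraph{Random batches and dependent schedules.}
The closest work is \cite{AH}, whose model we adopt. It builds on the random batch method \cite{JLL} and on randomized splitting \cite{VZ,ES}. Random permutations improve the accuracy of splitting and sampling schemes \cite{LW,SW}. Fast deterministic switching is used in mixed-integer control \cite{SBD} and to approximate wide neural ODEs by narrow ones \cite{El}. Here the batch probabilities are prescribed and the control has no regularity in time.

\paragraph{Vector balancing.}
For finitely many initial data, a deterministic schedule with error $\cO(h)$ can be obtained from the selection theorem of Bárány and Grinberg \cite{BG}. Its constant grows with the number of data, whereas we need a continuum of them. We use partial colouring in the Gaussian form of Gluskin and Giannopoulos \cite{Gl,Gi}, the prefix balancing theorem of Kulkarni, Reis and Rothvoss \cite{KRR}, and factorization through Hilbert space as in \cite{MNT}. Repeated halving goes back to \cite{LSV} and also underlies kernel thinning \cite{DM}. Balancing was used to order the data of stochastic gradient descent in \cite{LGD}.

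\paragraph{Approximation by shallow networks.}
The exponent $\frac12+\frac3{2d}$ is known from the approximation of zonoids and of shallow ReLU networks \cite{BLM,Ma,Si}, and our multiscale colouring follows the plan of Matoušek \cite{Ma}. In our problem the neurons are composed with a nonsmooth flow, so their kinks are not hyperplanes. Moreover, all partial sums in time must be small. We work with differences of convex functions and adapt the nets of Dudley and of Bronshtein and Ivanov \cite{Du,BI}. The use of almost orthogonal ridge functions in the ReLU lower bound follows Siegel and Xu \cite{SX}.

\subsection{Roadmap}

Section~\ref{sec:form} describes the models. Section~\ref{sec:main} states the results on trajectories, distributions and training. Section~\ref{sec:design} concerns the design and cost of schedules, and Section~\ref{sec:concl} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

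\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $Q=[-1,1]^d$. The Euclidean norm is $\|\cdot\|$, and $B_R$ is the closed ball of radius $R$ about the origin. Time appears as a subscript. The positive constants $c$ and $C$ may change from line to line and never depend on $h$.

\section{Formulation}\label{sec:form}

\subsection{Full model}

Let $T>0$, let $\Theta=\prod_{i\in[p]}\Theta_i$ be a product of closed subsets of Euclidean spaces, and let $\vartheta\in L^\infty(0,T;\Theta)$. The full model is
\begin{equation}\tag{$\mathsf{FM}$}\label{FM}
\dot\bfx_t=\bfF_t(\bfx_t),\qquad \bfF_t(\bfx)\coloneqq\sum_{i\in[p]}\bff_i(\bfx,\vartheta_{i,t}),\qquad \bfx_0\in\R^d .
\end{equation}
As in \cite{AH}, we always assume that each $\bff_i$ is continuous, and globally Lipschitz in $\bfx$ locally uniformly in $\theta_i$. Then \eqref{FM} has a global flow $\Phi_t$. The main example is
\begin{equation}\tag{$\mathsf{NODE}$}\label{NODE}
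\bff_i(\bfx,\theta_i)=\bfw_i\,\sigma(\langle\bfa_i,\bfx\rangle+b_i),\qquad \theta_i=(\bfw_i,\bfa_i,b_i),
\end{equation}
with a Lipschitz activation $\sigma$.

\subsubsection*{Standing assumptions}

Two optional conditions of \cite{AH} will appear.
\begin{itemize}
\item[(A1)] Each $\bff_i$ is locally Lipschitz in $\theta_i$, locally uniformly in $\bfx$.
\item[(A2)] Each $\nabla_\bfx\bff_i$ is globally Lipschitz in $\bfx$, locally uniformly in $\theta_i$.
\end{itemize}
For an integer $s\ge1$, the model has \emph{regularity $s$} if all $\bfx$-derivatives of order at most $s-1$ of each $\bff_i$ exist and are globally Lipschitz in $\bfx$, locally uniformly in $\theta_i$. Every model has regularity $1$, and (A2) is regularity $2$. With $\tanh$ or GELU, \eqref{NODE} has every integer regularity. By convention, \emph{regularity $3/2$} means \eqref{NODE} with the ReLU activation $\sigma(z)=\max(z,0)$.

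\subsection{Random model}

Fix batches $\mathcal B_1,\dots,\mathcal B_{n_b}$ covering $[p]$, with probabilities $q_j>0$. Set
\[
\pi_i\coloneqq\sum_{j:\,i\in\mathcal B_j}q_j,\qquad
\bfF_t^{(j)}(\bfx)\coloneqq\sum_{i\in\mathcal B_j}\frac{\bff_i(\bfx,\vartheta_{i,t})}{\pi_i},
\qquad\text{so that}\qquad \sum_jq_j\bfF^{(j)}_t=\bfF_t .
\]
For $n\ge1$ put $h=T/n$, $t_k=kh$ and $I_k=[t_{k-1},t_k)$, and let $k_t=k$ for $t\in I_k$. A \emph{schedule} $\omega\in[n_b]^n$ defines the random model
\begin{equation}\tag{$\mathsf{RM}$}\label{RM}
\dot{\hat\bfx}_t=\hat\bfF_t(\hat\bfx_t),\qquad \hat\bfF_t\coloneqq\bfF_t^{(\omega_{k_t})},\qquad \hat\bfx_0=\bfx_0,
\end{equation}
with flow $\hat\Phi_t$. A law on schedules is \emph{admissible} if
\[
\mathbb P(\omega_k=j)=q_j\qquad\text{for all }k\in[n]\text{ and }j\in[n_b].
\]
The product law used in \cite{AH} is admissible. At each time, $\hat\bfF_t$ has the same distribution under all admissible laws. In particular it is unbiased, and the expected number of active neurons is unchanged.

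We denote by $L$ a bound, valid for all $j$ and almost all $t$, on the following quantities.
\begin{itemize}
\item For integer $s$: $\|\bfF^{(j)}_t(0)\|$ and the Lipschitz constants of the derivatives of $\bfF^{(j)}_t$ of orders $0,\dots,s-1$.
\item For $s=3/2$: $\sum_{i\in\mathcal B_j}\pi_i^{-1}\|\bfw_{i,t}\|(\|\bfa_{i,t}\|+|b_{i,t}|)$.
\end{itemize}
In both cases $\bfF_t$ and $\hat\bfF_t$ are $L$-Lipschitz. If $\mathsf K\subset\Theta$ is compact, one $L$ serves all $\vartheta\in L^\infty(0,T;\mathsf K)$.

\section{Main results}\label{sec:main}

\subsection{Trajectory-level}\label{ss:traj}

Define the weight $\sw_s(\bfx)\coloneqq(1+\|\bfx\|)^{\lfloor s\rfloor}\log(2+\|\bfx\|)$ and the factor
\[
\Gamma_s(n)\coloneqq
\begin{cases}
1,& d<2s,\\
\sqrt{\log(en)},& d=2s\text{ with $s$ an integer},\\
\log(en),& d=3,\ s=3/2,\\
n^{\frac12-\frac sd},& d>2s.
\end{cases}
\]

\begin{theorem}\label{th:main}
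Suppose that the model has regularity $s$, where $s=1$ is always allowed. Let $\vartheta\in L^\infty(0,T;\Theta)$ and $n\ge1$.
\begin{enumerate}
\item[(i)] There is an admissible law such that, for every $\bfx_0\in\R^d$,
\begin{equation}\label{eq:main}
\max_{t\in[0,T]}\E\|\bfx_t-\hat\bfx_t\|^2\le C\,\sw_s(\bfx_0)^2\,h^2\,\Gamma_s(n)^2 .
\end{equation}
\item[(ii)] Let $0<\beta<1/2$ and $\beta\le s/d$. There is an admissible law such that, for every schedule in its support and every $\bfx_0\in\R^d$,
\[
\max_{t\in[0,T]}\|\bfx_t-\hat\bfx_t\|^2\le C\,\sw_s(\bfx_0)^2\,h^{1+2\beta}.
\]
\end{enumerate}
The constant depends only on $d$, $s$, $T$, $L$ and, in {\rm(ii)}, on $\beta$.
\end{theorem}

The rate in \cite{AH} corresponds to $\sqrt n$ in place of $\Gamma_s(n)$, so \eqref{eq:main} is of smaller order in every dimension; see Table~\ref{tab}. When $d>2s$ we may take $\beta=s/d$, and the same rate holds with no expectation. The width $p$ and the law of a batch enter the constant only through $L$.

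\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\toprule
Neurons & $s$ & $d<2s$ & $d=2s$ & $d>2s$\\
\midrule
Lipschitz & $1$ & $h^2$ & $h^2\log\frac1h$ & $h^{1+2/d}$\\
ReLU & $3/2$ & $h^2$ & $h^2\log^2\frac1h$ & $h^{1+3/d}$\\
Condition (A2) & $2$ & $h^2$ & $h^2\log\frac1h$ & $h^{1+4/d}$\\
$\tanh$, GELU & any integer & \multicolumn{3}{c}{$h^2$ for every $d$}\\
\bottomrule
\end{tabular}
\caption{Mean-square rates in Theorem~\ref{th:main}. Independent batches give $h$ in every case.}
\label{tab}
\end{table}

These rates cannot be improved, even on average over the initial datum. Let $\underline\Gamma_s=\Gamma_s$, except that $\underline\Gamma_{3/2}=1$ when $d=3$. Put
\[
\mathsf{Err}_n(\vartheta)\coloneqq\inf\ \max_{t\in[0,T]}\int_Q\E\|\bfx_t-\hat\bfx_t\|^2\diff\bfx_0,
\]
where the infimum runs over all laws on $[n_b]^n$, admissible or not.

\begin{theorem}\label{th:lower}
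Let $T=1$, $p=2$, $\mathcal B_j=\{j\}$ and $q_1=q_2=1/2$. For every $d\ge1$ and $s\in\{1,\frac32,2,3,\dots\}$, there are a model of regularity $s$ satisfying {\rm(A1)}, a compact set $\mathsf K\subset\Theta$ and $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $n$, some $\vartheta\in L^\infty(0,1;\mathsf K)$ satisfies $\mathsf{Err}_n(\vartheta)\ge c\,h^2\,\underline\Gamma_s(n)^2$.
\item[(ii)] For every sequence $\tau_n\to0$, some $\vartheta\in L^\infty(0,1;\mathsf K)$ satisfies $\mathsf{Err}_n(\vartheta)\ge\tau_n\,h^2\,\underline\Gamma_s(n)^2$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Part (ii) excludes a better rate even if the constant may depend arbitrarily on the control.

\subsection{Distribution-level}\label{ss:dist}

For a probability measure $\mu_{\rm B}$ on $\R^d$, let $\mu_t=(\Phi_t)_\#\mu_{\rm B}$ and $\hat\mu_t=(\hat\Phi_t)_\#\mu_{\rm B}$. If $\mu_{\rm B}$ has a density $\rho_{\rm B}$, their densities are denoted by $\rho_t$ and $\hat\rho_t$.

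\begin{corollary}\label{cor:transport}
Let $\vartheta\in L^\infty(0,T;\Theta)$ and $n\ge1$.
\begin{enumerate}
\item[(i)] If $\sw_s\in L^2(\mu_{\rm B})$, the law of Theorem~\ref{th:main}{\rm(i)} satisfies, in the $2$-Wasserstein distance,
\[
\max_{t\in[0,T]}\E\,W_2(\mu_t,\hat\mu_t)^2\le C\,h^2\,\Gamma_s(n)^2\int\sw_s^2\diff\mu_{\rm B}.
\]
\item[(ii)] Assume {\rm(A2)}. There is an admissible law such that, for every Lipschitz probability density $\rho_{\rm B}$ and all $(t,\bfx)\in[0,T]\times\R^d$,
\[
\E|\rho_t(\bfx)-\hat\rho_t(\bfx)|^2\le C(\rho_{\rm B})\,\sw_1(\bfx)^2\,h^2\,\Gamma_1(n)^2.
\]
If $\rho_{\rm B}$ has compact support, then $\E\|\rho_t-\hat\rho_t\|_{L^1}\le C(\rho_{\rm B})\,h\,\Gamma_1(n)$.
\end{enumerate}
\end{corollary}

Again, the corresponding estimates in \cite[Section~3.2]{AH} have $\sqrt n$ in place of $\Gamma_s(n)$ and $\Gamma_1(n)$.

\subsection{Training consistency}\label{ss:train}

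Fix a compact set $\mathsf K\subset\Theta$, inputs $\bfx_{m,0}$ for $m\in[n_d]$, and locally Lipschitz losses $\mathcal T_m$ and $\mathcal L_m$. Consider
\[
J(\vartheta)\coloneqq\frac\alpha2\|\vartheta\|_{L^2}^2+\sum_{m\in[n_d]}\Big(\mathcal T_m(\bfx_{m,T})+\int_0^T\mathcal L_m(\bfx_{m,t})\diff t\Big).
\]
Let $\hat J_h(\vartheta,\omega)$ be the same expression evaluated along \eqref{RM}.

\begin{corollary}\label{cor:training}
The following hold in every dimension $d$ and for every $n\ge1$.
\begin{enumerate}
\item[(i)] For each $\vartheta\in L^\infty(0,T;\mathsf K)$ there is an admissible law with
\[
\E|\hat J_h(\vartheta,\omega)-J(\vartheta)|^2\le Ch^2,
\]
where $C$ does not depend on $\vartheta$.
\item[(ii)] Assume {\rm(A1)}. Let $D\ge3$, and let $\eta\mapsto\vartheta^\eta$ be Lipschitz from $[-1,1]^D$ to $L^\infty(0,T;\mathsf K)$. There is an admissible law such that every schedule in its support satisfies
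\[
\sup_{\eta\in[-1,1]^D}|\hat J_h(\vartheta^\eta,\omega)-J(\vartheta^\eta)|\le Ch^{\frac12+\frac1D}.
\]
Hence, within this family, every $\eps$-minimizer of $\hat J_h(\cdot,\omega)$ is an $(\eps+2Ch^{\frac12+\frac1D})$-minimizer of $J$.
\end{enumerate}
\end{corollary}

These laws depend on the training inputs. In (ii) the minimizer may depend on the schedule. Estimates for such minimizers are listed among the further directions of \cite{AH}, and (ii) provides them for balanced schedules.

\section{Design}\label{sec:design}

\subsection{Dependence on the control}\label{ss:blind}

The laws of Theorem~\ref{th:main} are built from $\vartheta$. This is necessary, even for fields that are constant in space.

\begin{proposition}\label{prop:blind}
Take $T$, $p$ and the batches as in Theorem~\ref{th:lower}. Let $\bff_i(\bfx,\theta_i)=\theta_i\bfu$, where $\bfu$ is a unit vector and $\Theta=[-1,1]^2$. For every $n$ and every law on $[2]^n$, some $\vartheta\in L^\infty(0,1;\Theta)$ satisfies
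\[
\E\|\bfx_1-\hat\bfx_1\|^2\ge4h\qquad\text{for all }\bfx_0\in\R^d.
\]
\end{proposition}

Thus the rate of \cite{AH} is the best worst-case rate among laws that ignore the control. This class includes cyclic, antithetic and reshuffled schedules.

\subsection{Cost--accuracy trade-off}

In the work model of \cite[Section~4.2]{AH}, a forward pass costs a multiple of $h^{-1}\sum_i\pi_i$, and the solver is assumed to add an error $\cO(h)$. Independent batches then reach a small root-mean-square tolerance $\eps$ with work of order $\eps^{-2}$, while the full model needs order $\eps^{-1}$.

Under the same assumption on the solver, \eqref{eq:main} reduces the work to $\cO(\eps^{-2d/(d+2s)})$ when $d>2s$, and to $\cO(\eps^{-1})$ when $d<2s$. For $\tanh$ and GELU networks the random model therefore has the same order of cost as the full one. This count excludes the construction of the law, which is done once for a given control and reused for all inputs.

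\section{Conclusions and discussion}\label{sec:concl}

The Monte Carlo rate of continuous-time dropout comes from choosing the batches without regard to the control. With the marginal laws fixed and the coupling free, the best mean-square exponent is $\min\{2,1+2s/d\}$, and no regularity in time is needed to reach it.

\subsection*{Discussion and limitations}

\noindent\textbf{1. Construction.} We prove that the laws exist, and make no claim about the cost of computing them. Their batches are unbiased at each time, but need not be unbiased conditionally on the past.

\medskip
\noindent\textbf{2. Constants.} We do not track the dependence on $d$. For $s=1$, the factor $\sw_1(\bfx_0)^2$ exceeds the quadratic growth in \cite{AH} by the square of a logarithm, because one law serves all of $\R^d$.

\medskip
\noindent\textbf{3. Remaining gaps.} For ReLU and $d=3$, we only place the optimal rate between $h^2$ and $h^2\log^2\frac1h$. When $d\le2s$, the bound for every realization loses an arbitrarily small power of $h$ against the mean-square bound.

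\appendix
\section{Proofs}\label{sec:proofs}

\subsection*{Preliminaries}

We use three known facts. Let $\gamma$ be the standard Gaussian measure on $\R^N$.

\begin{itemize}
\item[(F1)] \emph{Gaussian correlation} \cite{Ro}. Closed, convex, origin-symmetric sets satisfy $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$. The inequality extends to countable intersections by induction and continuity.

\item[(F2)] \emph{Brownian small balls.} For a standard Brownian motion $W$ and every $a\ge2$,
\[
\mathbb P\Big(\max_{[0,1]}|W|\le\Delta\Big)\ge\exp(-C_a\Delta^{-a})\qquad\text{for all }\Delta>0.
\]
This combines the classical lower bounds $e^{-C/\Delta^2}$ for $\Delta\le2$ and $1-2e^{-\Delta^2/2}$ for $\Delta\ge2$.

\item[(F3)] \emph{Prefix balancing} \cite[Theorem~1]{KRR}. If $\bfa_1,\dots,\bfa_N$ lie in the unit ball of a Euclidean space, there are random signs $\eps_k$ with $\E\exp(\langle\sum_{k\le m}\eps_k\bfa_k,\bfb\rangle^2/100)\le2$ for all $m\le N$ and all unit vectors $\bfb$. Consequently
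\[
\E\Big\langle\sum_{k\le m}\eps_k\bfa_k,\bfb\Big\rangle^2\le100\|\bfb\|^2\qquad\text{for all }m\text{ and }\bfb.
\]
This holds in any real Hilbert space, by projecting $\bfb$ on the span of the $\bfa_k$.
\end{itemize}

Define the error, the residual and the accumulated residual, all as functions of the initial datum:
\[
\bfe_t\coloneqq\hat\Phi_t-\Phi_t,\qquad
\bfR_{t,j}\coloneqq(\bfF^{(j)}_t-\bfF_t)\circ\Phi_t,\qquad
\bfM_t\coloneqq\int_0^t\bfR_{\tau,\omega_{k_\tau}}\diff\tau .
\]
The functions $\bfR_{t,j}$ are deterministic, and $\sum_jq_j\bfR_{t,j}=0$.

\begin{lemma}\label{lem:compare}
Let $\|\cdot\|_*$ be the $L^2$ norm of a finite, compactly supported measure on pairs $(\omega,\bfx_0)$, for example a Dirac mass. Then
\[
\frac1{1+LT}\max_t\|\bfM_t\|_*\le\max_t\|\bfe_t\|_*\le e^{LT}\max_t\|\bfM_t\|_* .
\]
\end{lemma}

\begin{proof}
Subtracting the two equations gives $\bfe_t-\bfM_t=\int_0^t(\hat\bfF_\tau\circ\hat\Phi_\tau-\hat\bfF_\tau\circ\Phi_\tau)\diff\tau$. By Minkowski's inequality, $\|\bfe_t-\bfM_t\|_*\le L\int_0^t\|\bfe_\tau\|_*\diff\tau$. The first bound follows directly, and the second from Grönwall's inequality.
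\end{proof}

For an integer $s$, let $\cG_s$ be the set of $g\in C^{s-1}(\R^d)$ whose partial derivatives of orders $0,\dots,s-1$ are $1$-Lipschitz and have modulus at most $1$ at the origin. Let
\[
\cG_{3/2}\coloneqq\{u-v:\ u,v\in\cG_1\text{ convex}\}.
\]
Each $\cG_s$ is symmetric and convex. By the Arzelà--Ascoli theorem it is compact for locally uniform convergence. It is therefore closed under pointwise limits and under averages of measurable families.

\begin{lemma}\label{lem:reg}
Suppose that the model has regularity $s$. For all $j$, almost all $t$ and all $\varrho\ge1$, the components of $\bfx\mapsto\varrho^{-\lfloor s\rfloor}\bfR_{t,j}(\varrho\bfx)$ belong to $C\cG_s$, where $C=C(d,s,T,L)$.
\end{lemma}

\begin{proof}
This rescaling maps $\cG_s$ into itself, so we may take $\varrho=1$.

Let $s$ be an integer. Mollifying $\bfF_t$ in space preserves the bounds on its derivatives of orders $1,\dots,s$. A derivative of order $m\in[s]$ of the mollified flow solves a linear equation with bounded coefficients. Its source is a polynomial in derivatives of the field of orders $1,\dots,m$ and derivatives of the flow of orders $1,\dots,m-1$. Induction and Grönwall's inequality bound all these derivatives by $C$, and the trajectory from the origin is also bounded. Removing the mollification shows that the components of $\Phi_t$ lie in $C\cG_s$. The chain rule gives the claim.

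Let $s=3/2$. The class $\cG_{3/2}$ contains the coordinate functions and the constant $1$. It is stable under ReLU, since
\[
\sigma(u-v)=\max(u,v)-v .
\]
For a map $\Psi:\R^d\to\R^d$, let $\mathcal N(\Psi)$ be the least $A$ such that all components of $\Psi$ lie in $A\cG_{3/2}$. With $L'=\sqrt d\,L$, these observations give
\begin{equation}\label{eq:dc}
\mathcal N(\bfF_t^{(j)}\circ\Psi)\le L'\big(1+\mathcal N(\Psi)\big),
\end{equation}
and the same holds for $\bfF_t$ by convexity. By induction, the Picard iterates $\Psi^0_t=\mathrm{Id}$ and $\Psi^{m+1}_t=\mathrm{Id}+\int_0^t\bfF_\tau\circ\Psi^m_\tau\diff\tau$ satisfy $1+\mathcal N(\Psi^m_t)\le2e^{L't}$. So does their pointwise limit $\Phi_t$. Now apply \eqref{eq:dc} with $\Psi=\Phi_t$.
\end{proof}

\subsection*{Balancing functions}

This subsection does not involve the differential equation. The dimension $d$ is arbitrary, and constants depend only on $d$, $s$ and, where it appears, $\beta$.

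\begin{lemma}\label{lem:multi}
Let $g_1,\dots,g_N\in\cG_s$ and $\bfg=(g_1,\dots,g_N)$. Let $\nu$ be a probability vector with positive entries, and put $\|\bfy\|_\nu^2=\sum_k\nu_ky_k^2$. For each $\ell\ge0$ there is a family $\mathcal V_\ell$ of at most $2^{\ell d}$ subspaces of $\R^N$, each of dimension at most $C$, such that for every $\bfx\in Q$,
\[
\bfg(\bfx)=\sum_{\ell\ge0}\bfv_\ell(\bfx),\qquad
\bfv_\ell(\bfx)\in\bigcup_{V\in\mathcal V_\ell}V,\qquad
\|\bfv_\ell(\bfx)\|_\nu\le C2^{-\ell s}.
\]
\end{lemma}

\begin{proof}
We construct nested partitions of $Q$, with at most $2^{\ell d}$ cells at level $\ell$. To each cell $S$ of level $\ell$ we attach a polynomial $P_S:\R^d\to\R^N$ of degree less than $s$ such that
\begin{equation}\label{eq:cell}
\|\bfg(\bfx)-P_S(\bfx)\|_\nu\le C2^{-\ell s}\qquad\text{for }\bfx\in S.
\end{equation}
This suffices. If $S_0\supset S_1\supset\cdots$ are the cells containing $\bfx$, take $\bfv_0=P_{S_0}(\bfx)$ and $\bfv_\ell=(P_{S_\ell}-P_{S_{\ell-1}})(\bfx)$. The norm bounds follow from \eqref{eq:cell} and the boundedness of the $g_k$ on $Q$. Each $\bfv_\ell$ lies in the span of the coefficient vectors of a polynomial determined by $S_\ell$.

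For an integer $s$, use dyadic cubes and Taylor polynomials of degree $s-1$.

For $s=3/2$, write $g_k=u_k-v_k$ with $u_k,v_k\in\cG_1$ convex. Choose subgradients $u_k'(\bfx)$ and $v_k'(\bfx)$ at every point, and set
\[
\mathbf p(\bfx)\coloneqq\sum_k\nu_k\big(u_k'(\bfx)+v_k'(\bfx)\big),\qquad \Psi(\bfx)\coloneqq\bfx+\mathbf p(\bfx).
\]
Then $\Psi$ maps $Q$ into $[-3,3]^d$. Our cells are the nonempty preimages in $Q$ of the dyadic subcubes of $[-3,3]^d$. In a cell $S$ of level $\ell$, pick a point $\bfz$, and let the $k$th component of $P_S(\bfx)$ be $g_k(\bfz)+\langle u_k'(\bfz)-v_k'(\bfz),\bfx-\bfz\rangle$.

Put $\delta=6\sqrt d\,2^{-\ell}$. For $\bfx\in S$,
\[
\|\bfx-\bfz\|^2+\langle\mathbf p(\bfx)-\mathbf p(\bfz),\bfx-\bfz\rangle
=\langle\Psi(\bfx)-\Psi(\bfz),\bfx-\bfz\rangle\le\delta\|\bfx-\bfz\|.
\]
Both terms on the left are nonnegative. Hence $\|\bfx-\bfz\|\le\delta$ and $\langle\mathbf p(\bfx)-\mathbf p(\bfz),\bfx-\bfz\rangle\le\delta^2$. For a convex $u\in\cG_1$, the remainder $D_u=u(\bfx)-u(\bfz)-\langle u'(\bfz),\bfx-\bfz\rangle$ satisfies
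\[
0\le D_u\le\langle u'(\bfx)-u'(\bfz),\bfx-\bfz\rangle\le2\delta .
\]
Therefore
\[
\|\bfg(\bfx)-P_S(\bfx)\|_\nu^2=\sum_k\nu_k(D_{u_k}-D_{v_k})^2\le2\delta\sum_k\nu_k(D_{u_k}+D_{v_k})\le2\delta^3,
\]
which is \eqref{eq:cell}.
\end{proof}

The next lemmas balance countably many families at once. The index $r$ will label the components of the residual on larger and larger cubes.

\begin{lemma}\label{lem:sure}
Let $0<\beta<1/2$ and $\beta\le s/d$. Let $g_k^r\in\cG_s$ for $k\in[N]$ and integers $r\ge1$. There are signs $\eps_k\in\{\pm1\}$ such that
\[
\Big|\sum_{k\le m}\eps_kg_k^r(\bfx)\Big|\le CrN^{\frac12-\beta}\qquad\text{for all }r\ge1,\ m\le N,\ \bfx\in Q.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a convex set of good coefficients.}
For each $r$, apply Lemma~\ref{lem:multi} with uniform $\nu$. Choose a Euclidean orthonormal basis of each subspace of level $\ell$, and collect these vectors in a set $\mathcal O_{r,\ell}$. With $z_\ell=2^{\ell d}/N$ we have $|\mathcal O_{r,\ell}|\le CNz_\ell$. For $A\ge1$, put
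\[
\Delta_\ell\coloneqq\begin{cases}Az_\ell^{1/4+\beta/2},&z_\ell\le1,\\ Az_\ell^{\beta/2},&z_\ell>1,\end{cases}
\qquad
K\coloneqq\bigcap_{r,\ell}\ \bigcap_{\bfb\in\mathcal O_{r,\ell}}\Big\{\bfy\in\R^N:\ \max_m\Big|\sum_{k\le m}b_ky_k\Big|\le r\Delta_\ell\Big\}.
\]
Under $\gamma$, the sums $\sum_{k\le m}b_ky_k$ have the joint law of a Brownian motion at the times $\sum_{k\le m}b_k^2\le1$. Use (F2) with $a=2$ when $z_\ell\le1$, and with $a=4/\beta$ otherwise. Together with (F1), this gives
\[
-\log\gamma(K)\le CN\sum_{r\ge1}(rA)^{-2}\Big(\sum_{z_\ell\le1}z_\ell^{1/2-\beta}+\sum_{z_\ell>1}z_\ell^{-1}\Big)\le CNA^{-2},
\]
because $(z_\ell)$ is geometric with ratio $2^d$. Fix $A=A(d,s,\beta)$ so that $\gamma(K)\ge e^{-N/32}$.

The Euclidean norm of $\bfv_\ell(\bfx)$ is at most $C\sqrt N2^{-\ell s}\le CN^{1/2-\beta}z_\ell^{-\beta}$. Expanding $\bfv_\ell(\bfx)$ in the basis of its subspace, we find for $\bfy\in K$ that
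\begin{equation}\label{eq:good}
\Big|\sum_{k\le m}y_kg^r_k(\bfx)\Big|
\le CrN^{\frac12-\beta}\Big(\sum_{z_\ell\le1}z_\ell^{1/4-\beta/2}+\sum_{z_\ell>1}z_\ell^{-\beta/2}\Big)\le CrN^{\frac12-\beta}.
\end{equation}

\emph{Step 2: a partial colouring} (the argument of \cite{Gl,Gi}).
Since $K$ is symmetric, every $\bfz\in\{\pm1\}^N$ satisfies
\[
\gamma(K+\bfz/4)=e^{-N/32}\int_K\cosh(\langle\bfy,\bfz\rangle/4)\diff\gamma(\bfy)\ge e^{-N/16}.
\]
Some point therefore lies in at least $2^Ne^{-N/16}$ of these translates. By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. Hence there are $\bfz$ and $\bfz'$ that differ in more than $N/4$ coordinates and whose translates meet. The vector $(\bfz-\bfz')/2\in\{-1,0,1\}^N$ belongs to $4K$ and has more than $N/4$ nonzero entries. By \eqref{eq:good}, all its signed partial sums are at most $CrN^{1/2-\beta}$ in modulus.

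\emph{Step 3: iteration.}
Keep the nonzero entries as signs. Repeat Steps 1 and 2 on the remaining indices, in their original order, until none is left. An initial segment of $[N]$ meets the remaining indices in an initial segment. The total is thus at most $Cr\sum_{i\ge0}((3/4)^iN)^{1/2-\beta}\le CrN^{1/2-\beta}$.
\end{proof}

\begin{lemma}\label{lem:ms}
Let $g_k^r\in\cG_s$ for $k\in[N]$ and integers $r\ge1$. There are random signs $\eps_k$ such that
\[
\E\Big|\sum_{k\le m}\eps_kg_k^r(\bfx)\Big|^2\le Cr^2\,\Gamma_s(N)^2\qquad\text{for all }r\ge1,\ m\le N,\ \bfx\in Q.
\]
\end{lemma}

\begin{proof}
For $d>2s$, use Lemma~\ref{lem:sure} with $\beta=s/d$. Assume now that $d\le2s$. We claim that any $g_1,\dots,g_N\in\cG_s$ can be written on $Q$ as
\begin{equation}\label{eq:factor}
g_k(\bfx)=\langle\bfa_k,\bfb(\bfx)\rangle,\qquad\|\bfa_k\|\le1,\qquad\|\bfb(\bfx)\|\le C\Gamma_s(N),
\end{equation}
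in some real Hilbert space. Granting this for each $r$, the vectors $(\bfa_k^r/(2r))_{r\ge1}$ lie in the unit ball of the direct sum of these spaces. Apply (F3) to them, and test against $2r\,\bfb^r(\bfx)$ placed in the $r$th summand. This proves the lemma. By rescaling, it suffices in \eqref{eq:factor} to bound the product $\max_k\|\bfa_k\|\sup_Q\|\bfb\|$.

\emph{Integer $s$.}
Take $\chi\in C_c^\infty((-\pi,\pi)^d)$ equal to $1$ on $Q$. On the torus $\mathbb T^d=(\R/2\pi\mathbb Z)^d$, the functions $\chi g_k$ have $H^s$ norm and Lipschitz constant at most $C$. Let $\mathcal H$ be the heat semigroup at time $1/N$. The Lipschitz bound shows that $\delta_k\coloneqq g_k-\mathcal H(\chi g_k)$ satisfies $|\delta_k|\le CN^{-1/2}$ on $Q$. The functional $f\mapsto\mathcal Hf(\bfx)$ is represented by some $\kappa_\bfx\in H^s(\mathbb T^d)$ with
\[
\|\kappa_\bfx\|_{H^s}^2\le C\sum_{\xi\in\mathbb Z^d}(1+\|\xi\|^2)^{-s}e^{-2\|\xi\|^2/N}\le C\Gamma_s(N)^2 .
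\]
Let $\mathbf 1_k$ be the $k$th standard basis vector of $\R^N$. In $H^s(\mathbb T^d)\oplus\R^N$, take $\bfa_k=(\chi g_k,\mathbf 1_k)$ and $\bfb(\bfx)=(\kappa_\bfx,(\delta_k(\bfx))_{k\in[N]})$.

\emph{The case $s=3/2$, $d\le3$.}
Let $\mathcal S$ be the convex set of symmetric $N\times N$ matrices $\Sigma$ such that $\langle\bfy,\bfg(\bfx)\rangle^2\le\langle\bfy,\Sigma\bfy\rangle$ for all $\bfy\in\R^N$ and $\bfx\in Q$. Fix a positive probability vector $\nu$ and apply Lemma~\ref{lem:multi}. Let $V_\ell$ be the sum of the subspaces in $\mathcal V_\ell$. Let $\Pi_\ell=\sum_\bfb\bfb\bfb^\top$, where $\bfb$ runs over a basis of $V_\ell$ that is orthonormal for $\|\cdot\|_\nu$. Then
\[
\langle\bfy,\bfv_\ell(\bfx)\rangle^2\le C2^{-3\ell}\langle\bfy,\Pi_\ell\bfy\rangle,\qquad
\sum_k\nu_k(\Pi_\ell)_{kk}=\dim V_\ell\le C\min(N,2^{\ell d}).
\]
Put $c_\ell=2^{-3\ell/2}\min(N,2^{\ell d})^{1/2}$ and $Z=\sum_\ell c_\ell$. Summing the series gives $Z\le C\Gamma_{3/2}(N)$. By the Cauchy--Schwarz inequality, $\langle\bfy,\bfg(\bfx)\rangle^2\le Z\sum_\ell c_\ell^{-1}\langle\bfy,\bfv_\ell(\bfx)\rangle^2$. Hence
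\[
\Sigma\coloneqq CZ\sum_\ell c_\ell^{-1}2^{-3\ell}\Pi_\ell\in\mathcal S,\qquad\sum_k\nu_k\Sigma_{kk}\le CZ^2 .
\]
If $\nu$ has zero entries, averaging it with the uniform vector gives such a matrix at the cost of a factor $2$. The expression $\sum_k\nu_k\Sigma_{kk}$ is bilinear and the simplex is compact, so the minimax theorem yields one $\Sigma\in\mathcal S$ with $\max_k\Sigma_{kk}\le C\Gamma_{3/2}(N)^2$. Adding the identity, we may assume that $\Sigma$ is invertible. Take $\bfa_k=\Sigma^{1/2}\mathbf 1_k$ and $\bfb(\bfx)=\Sigma^{-1/2}\bfg(\bfx)$. Then $\|\bfa_k\|^2=\Sigma_{kk}$, and $\|\bfb(\bfx)\|\le1$ because $\Sigma\in\mathcal S$.
\end{proof}

We now pass from signs to batches with prescribed probabilities.

\begin{proposition}\label{prop:round}
Let $g^r_{k,j}\in\cG_s$ for $k\in[n]$, $j\in[n_b]$ and integers $r\ge1$, and suppose that $\sum_jq_jg^r_{k,j}=0$. Write $X^r_m(\bfx)=\sum_{k\le m}g^r_{k,\omega_k}(\bfx)$.
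\begin{enumerate}
\item[(i)] Some admissible law satisfies $\E|X^r_m(\bfx)|^2\le Cr^2\Gamma_s(n)^2$ for all $r$, $m$ and $\bfx\in Q$.
\item[(ii)] For $\beta$ as in Lemma~\ref{lem:sure}, some admissible law satisfies $|X^r_m(\bfx)|\le Crn^{1/2-\beta}$ for all $r$, $m$, $\bfx\in Q$ and all schedules in its support.
\end{enumerate}
The constant does not depend on $n_b$ or on the $q_j$.
\end{proposition}

\begin{proof}
We give each $k\in[n]$ a list of labels from $[n_b]$, and halve the lists until each has one entry $\omega_k$. When the lists have length $2^i$, let
\[
Y_i=Y_i(r,m,\bfx)\coloneqq\sum_{k\le m}2^{-i}\sum_{j\text{ in the list of }k}g^r_{k,j}(\bfx),
\]
counting labels with multiplicity. Thus $Y_0=X^r_m(\bfx)$.

Choose $H$ with $2^H\ge nn_b$. Split $[0,1)$ into intervals of lengths $q_j$, labelled by $j$, and let $U$ be uniform on $[0,1)$. Every initial list consists of the labels of the points $2^{-H}(U+l)$, $0\le l<2^H$. The frequency of $j$ in this list has expectation $q_j$ and differs from $q_j$ by at most $2^{-H}$. Hence $|Y_H|\le Cnn_b2^{-H}\le C$.

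Suppose that the lists have length $2^{i+1}$. Split each list into ordered pairs. To a pair $(j,j')$ in the list of $k$, attach the functions $(g^r_{k,j}-g^r_{k,j'})/2\in\cG_s$. Order all $N=2^in$ pairs by increasing $k$. Conditionally on the current lists, give them signs by Lemma~\ref{lem:ms} for (i), or by Lemma~\ref{lem:sure} for (ii). Multiply all the signs by one independent fair sign, which does not affect either bound. Keep $j$ if the sign of its pair is $+1$, and keep $j'$ otherwise.

Each entry survives with conditional probability $1/2$. The expected frequencies therefore remain $q_j$, and the final law is admissible. Moreover, $Y_i-Y_{i+1}$ is $2^{-i}$ times the signed sum over the first $2^im$ pairs. In case (i), Minkowski's inequality gives
\[
(\E Y_0^2)^{1/2}\le C+Cr\sum_{i\ge0}2^{-i}\Gamma_s(2^in)\le Cr\Gamma_s(n).
\]
In case (ii), we get $|Y_0|\le C+Cr\sum_{i\ge0}2^{-i}(2^in)^{1/2-\beta}\le Crn^{1/2-\beta}$.
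\end{proof}

\subsection*{Proofs of Section~\ref{ss:traj}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $C_0$ be the constant of Lemma~\ref{lem:reg}. Write each $r\ge1$ as $r=ld+i$ with $l\ge0$ and $i\in[d]$. Let $g^r_{k,j}(\bfx)$ be the $i$th component of
\[
\frac{2^{-l\lfloor s\rfloor}}{C_0\,h}\int_{I_k}\bfR_{t,j}(2^l\bfx)\diff t .
\]
These functions belong to $\cG_s$ and satisfy $\sum_jq_jg^r_{k,j}=0$. Take the laws given by Proposition~\ref{prop:round}. They do not depend on the initial datum.

Given $\bfx_0$, let $l\ge0$ be the least integer with $\|\bfx_0\|\le2^l$. The $i$th component of $\bfM_{t_m}(\bfx_0)$ equals
\[
C_0\,h\,2^{l\lfloor s\rfloor}X^{ld+i}_m(2^{-l}\bfx_0),
\]
and $2^{l\lfloor s\rfloor}(ld+i)\le C\sw_s(\bfx_0)$. For $t\in[t_m,t_{m+1}]$, the linear growth of the fields gives $\|\bfM_t(\bfx_0)-\bfM_{t_m}(\bfx_0)\|\le Ch(1+\|\bfx_0\|)$. The two laws thus satisfy, respectively,
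\[
\max_t\big(\E\|\bfM_t(\bfx_0)\|^2\big)^{1/2}\le C\sw_s(\bfx_0)\,h\,\Gamma_s(n),\qquad
\max_t\|\bfM_t(\bfx_0)\|\le C\sw_s(\bfx_0)\,h\,n^{\frac12-\beta}.
\]
Since $n=T/h$, Lemma~\ref{lem:compare} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix a unit vector $\bfu$. In all our examples, $\bff_1(\cdot,\vartheta_{1,t})$ is parallel to $\bfu$ and $\bff_2(\cdot,\vartheta_{2,t})=-\bff_1(\cdot,\vartheta_{1,t})$. Then $\bfF_t=0$ and $\Phi_t=\mathrm{Id}$. If $\phi_k(\bfx)\bfu$ is the mean of $\bff_1(\bfx,\vartheta_{1,t})$ over $I_k$, then
\[
\bfM_{t_m}=2h\sum_{k\le m}\eps_k\phi_k\,\bfu,\qquad\eps_k=(-1)^{\omega_k-1}.
\]
Call a function \emph{realizable} if it is such a mean for some $\mathsf K$-valued control. In Steps 2 and 3 we find, for each $N$, realizable functions $\phi_1,\dots,\phi_N$ with
\begin{equation}\label{eq:hard}
\int_Q\Big|\sum_{k\le N}\eps_k\phi_k\Big|^2\ge c\,\underline\Gamma_s(N)^2\qquad\text{for all }\eps\in\{\pm1\}^N.
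\end{equation}

\emph{Step 1: \eqref{eq:hard} implies the theorem.}
Fix a law on schedules. Let $\|\cdot\|_*$ be the $L^2$ norm of its product with Lebesgue measure on $Q$. Taking $N=n$ gives $\|\bfM_1\|_*^2\ge ch^2\underline\Gamma_s(n)^2$, and Lemma~\ref{lem:compare} proves (i).

For (ii), let $n_i\ge2^i$, $i\ge1$, be increasing powers of two. For $n=n_i$, the interval $[2^{-i},2^{1-i})$ is a union of $N_i=2^{-i}n_i$ switching intervals. Define the control there so as to realize \eqref{eq:hard} with $N=N_i$. Since $\underline\Gamma_s(N)^2/N$ is nonincreasing, for $n=n_i$ we get
\[
\|\bfM_{2^{1-i}}-\bfM_{2^{-i}}\|_*^2\ge ch^2\underline\Gamma_s(N_i)^2\ge c2^{-i}h^2\underline\Gamma_s(n_i)^2 .
\]
By Lemma~\ref{lem:compare}, $\mathsf{Err}_{n_i}(\vartheta)\ge c'2^{-i}h^2\underline\Gamma_s(n_i)^2$, with $c'$ independent of the sequence $(n_i)$. Choose $n_i$ so large that $\tau_{n_i}\le c'2^{-i}$.

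\emph{Step 2: integer $s$.}
Let $\chi$ be Lipschitz and supported in $[3/4,5/4]$, with $\chi(1)=1$. Take $\Theta_1=\Theta_2=[0,1]^d\times[0,1]$, $\mathsf K=\Theta$, $\vartheta_1=\vartheta_2$ and
\[
\bff_1(\bfx,(\bfa,\eta))=-\bff_2(\bfx,(\bfa,\eta))\coloneqq\bfu\sum_{\ell\ge0}\chi(2^\ell\eta)\,2^{-\ell s}\cos\big(2^\ell\pi\langle\bfa,\bfx\rangle\big).
\]
The series converges uniformly, and its terms have disjoint supports in $\eta$. Their $\bfx$-derivatives up to order $s$ are uniformly bounded. So are their Lipschitz constants in $(\bfa,\eta)$, for $\bfx$ in a bounded set. The model therefore has regularity $s$ and satisfies (A1).

List the vectors with $d$ positive integer entries as $\xi_1,\xi_2,\dots$, by increasing maximum norm. Let $\ell_k\ge0$ be the least integer with $2^{\ell_k}\ge\|\xi_k\|_\infty$, so that $2^{\ell_k}\le4k^{1/d}$. The constant control $(2^{-\ell_k}\xi_k,2^{-\ell_k})$ realizes $\phi_k(\bfx)=2^{-\ell_ks}\cos(\pi\langle\xi_k,\bfx\rangle)$. These functions are orthogonal on $Q$. The left side of \eqref{eq:hard} is thus at least $c\sum_{k\le N}k^{-2s/d}\ge c\,\Gamma_s(N)^2$.

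\emph{Step 3: ReLU.}
Let $\mathsf K=\mathsf K_1^2$ with $\mathsf K_1=B_1\times B_1\times[-1,1]$. The second neuron uses the parameters of the first, with $\bfw$ replaced by $-\bfw$. If $d\le3$, or if $N$ is bounded, it suffices to take $\phi_1=\sigma(1)=1$ and $\phi_k=0$ for $k\ge2$. Let $d\ge4$ and let $N$ be large.

For $\varphi\in C^2[-1,1]$ and $|z|\le1$, Taylor's formula reads
\[
\varphi(z)=\varphi(-1)\sigma(1)+\varphi'(-1)\sigma(z+1)+\int_{-1}^1\varphi''(b)\,\sigma(z-b)\diff b .
\]
Suppose that
\begin{equation}\label{eq:profile}
|\varphi(-1)|+|\varphi'(-1)|+\|\varphi''\|_{L^1(-1,1)}\le1.
\end{equation}
For a unit vector $\bfa$, the field $\varphi(\langle\bfa,\cdot\rangle)\bfu$ is then, on $B_1$, the mean of a neuron with $\bfw\in\{0,\pm\bfu\}$ under a probability measure on $\mathsf K_1$. Every such measure is a measurable image of normalized Lebesgue measure on an interval. Hence $\varphi(\langle\bfa,\cdot\rangle)$ agrees on $B_1\subset Q$ with a realizable function.

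Let $\psi$ be the Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, and its Fourier transform vanishes on $[-1,1]$. For small $\delta>0$ and integers $|m|\le1/(4\delta)$, put $\varphi_m(z)=c_0\delta\,\psi(z/\delta-m)$. These functions satisfy \eqref{eq:profile} if $c_0=c_0(\psi)$ is small.

For unit vectors, write $\Delta(\bfa,\bfa')=(1-\langle\bfa,\bfa'\rangle^2)^{1/2}$. Let $A\ge1$ be a constant to be chosen, assume $A\delta\le1$, and let $\mathcal A$ be a maximal set of unit vectors with $\Delta\ge A\delta$ between distinct elements. By comparing volumes, $|\mathcal A|$ is comparable to $(A\delta)^{1-d}$, and at most $C2^{i(d-1)}$ elements lie within $2^iA\delta$ of a given one.

We use the functions $\varphi_m(\langle\bfa,\cdot\rangle)$ with $\bfa\in\mathcal A$. There are at most $C\delta^{-d}$ of them. Any signed sum has the form $\sum_{\bfa\in\mathcal A}v_\bfa(\langle\bfa,\cdot\rangle)$, where $v_\bfa=\sum_m\pm\varphi_m$. By orthonormality, $\|v_\bfa\|_{L^2(\R)}^2$ is comparable to $\delta^2$. For $|z|\ge1/2$, the bound $|\psi(y)|\le C|y|^{-2}$ gives $|v_\bfa(z)|\le C\delta^2z^{-2}$. So $\int_{-1/2}^{1/2}v_\bfa^2\ge c\delta^2$ for small $\delta$.

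Take a smooth function $0\le\zeta\le1$ supported in $B_1$ and equal to $1$ on $B_{3/4}$. Set
\[
G_{\bfa\bfa'}\coloneqq\int\zeta(\bfx)\,v_\bfa(\langle\bfa,\bfx\rangle)\,v_{\bfa'}(\langle\bfa',\bfx\rangle)\diff\bfx .
\]
The last estimate gives $G_{\bfa\bfa}\ge c\delta^2$. For $\bfa\ne\bfa'$, Fourier inversion gives
\[
|G_{\bfa\bfa'}|\le C\iint_{|\xi|,|\xi'|\ge1/\delta}|\widehat{v_\bfa}(\xi)|\,|\widehat{v_{\bfa'}}(\xi')|\,|\widehat\zeta(\xi\bfa+\xi'\bfa')|\diff\xi\diff\xi' .
\]
For $|\xi|\ge1/\delta$, the line $\xi'\mapsto\xi\bfa+\xi'\bfa'$ is at distance at least $\Delta(\bfa,\bfa')/\delta$ from the origin. Since $|\widehat\zeta(\bfy)|\le C\|\bfy\|^{-d-1}$, the integral of $|\widehat\zeta|$ along this line is at most $C(\delta/\Delta(\bfa,\bfa'))^d$. The same holds with the variables exchanged. Schur's test and Plancherel's theorem yield $|G_{\bfa\bfa'}|\le C\delta^2(\delta/\Delta(\bfa,\bfa'))^d$. Therefore
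\[
\sum_{\bfa'\ne\bfa}|G_{\bfa\bfa'}|\le C\delta^2\sum_{i\ge1}2^{i(d-1)}(2^{i-1}A)^{-d}\le CA^{-d}\delta^2 .
\]
Fix $A$ so large that this is at most $G_{\bfa\bfa}/2$. The squared $L^2(B_1)$ norm of every signed sum is then at least
\[
\sum_{\bfa,\bfa'}G_{\bfa\bfa'}\ge c|\mathcal A|\delta^2\ge c\,\delta^{3-d}.
\]
Choose $\delta=C'N^{-1/d}$, with $C'$ so large that at most $N$ functions are used, and complete the list with zeros. This gives \eqref{eq:hard}, since $\Gamma_{3/2}(N)^2=N^{1-3/d}$.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:dist}}

\begin{proof}[Proof of Corollary~\ref{cor:transport}]
For (i), use the coupling $(\Phi_t,\hat\Phi_t)_\#\mu_{\rm B}$ and integrate \eqref{eq:main}.

For (ii), append to $\bfR_{t,j}$ the scalar component $\widetilde R_{t,j}=[\nabla\cdot(\bfF^{(j)}_t-\bfF_t)]\circ\Phi_t$. It satisfies $\sum_jq_j\widetilde R_{t,j}=0$. By (A2) it is bounded and Lipschitz, so the conclusion of Lemma~\ref{lem:reg} holds for it with $s=1$. Let $\widetilde M_t=\int_0^t\widetilde R_{\tau,\omega_{k_\tau}}\diff\tau$. The proof of Theorem~\ref{th:main}, with $d+1$ components and $s=1$, gives an admissible law such that
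\begin{equation}\label{eq:both}
\E\|\bfe_t(\bfy)\|^2+\E|\widetilde M_t(\bfy)|^2\le C\sw_1(\bfy)^2h^2\Gamma_1(n)^2\qquad\text{for all }t\text{ and }\bfy.
\end{equation}

As in \cite{AH}, we trace the characteristics backward. Fix $(t,\bfx)$ and put $\bfy=\Phi_t^{-1}(\bfx)$ and $\hat\bfy=\hat\Phi_t^{-1}(\bfx)$. The point $\bfy$ is deterministic, and $\sw_1(\bfy)\le C\sw_1(\bfx)$. Since $\hat\Phi_t(\bfy)-\hat\Phi_t(\hat\bfy)=\bfe_t(\bfy)$, Grönwall's inequality applied backward from time $t$ gives
\[
\|\hat\Phi_\tau(\hat\bfy)-\Phi_\tau(\bfy)\|\le e^{LT}\|\bfe_t(\bfy)\|+\|\bfe_\tau(\bfy)\|\qquad\text{for }0\le\tau\le t.
\]
Liouville's formula states that
\[
\rho_t(\bfx)=\rho_{\rm B}(\bfy)\,e^{-\int_0^t(\nabla\cdot\bfF_\tau)(\Phi_\tau(\bfy))\diff\tau},\qquad
\hat\rho_t(\bfx)=\rho_{\rm B}(\hat\bfy)\,e^{-\int_0^t(\nabla\cdot\hat\bfF_\tau)(\hat\Phi_\tau(\hat\bfy))\diff\tau}.
\]
The divergences are bounded and Lipschitz. The density $\rho_{\rm B}$ is bounded, because it is Lipschitz and integrable. Adding and subtracting $(\nabla\cdot\hat\bfF_\tau)(\Phi_\tau(\bfy))$ in the second exponent, we obtain
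\[
|\rho_t(\bfx)-\hat\rho_t(\bfx)|\le C(\rho_{\rm B})\Big(\|\bfe_t(\bfy)\|+\int_0^t\|\bfe_\tau(\bfy)\|\diff\tau+|\widetilde M_t(\bfy)|\Big).
\]
The pointwise estimate follows from \eqref{eq:both}. If $\rho_{\rm B}$ has compact support, both densities vanish outside a ball that does not depend on $t$, $h$ or $\omega$. Integrating over this ball gives the $L^1$ estimate.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:train}}

\begin{proof}[Proof of Corollary~\ref{cor:training}]
For $\mathsf K$-valued controls, all full and random trajectories from the inputs stay in one ball, on which the losses are Lipschitz. Hence
\begin{equation}\label{eq:loss}
|\hat J_h-J|\le C\sum_m\Big(\|\bfe_T(\bfx_{m,0})\|+\int_0^T\|\bfe_t(\bfx_{m,0})\|\diff t\Big).
\end{equation}
We balance the $dn_d$ components of the bounded vectors $h^{-1}\int_{I_k}\bfR_{t,j}(\bfx_{m,0})\diff t$, and set all other families in Proposition~\ref{prop:round} to zero.

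For (i), regard these components as constant functions of one real variable. They lie in $C\cG_1$, and $\Gamma_1=1$ in dimension one. Proposition~\ref{prop:round}(i) gives $\E\|\bfM_t(\bfx_{m,0})\|^2\le Ch^2$ at the grid times, and hence at all times. Conclude with Lemma~\ref{lem:compare} and \eqref{eq:loss}.

For (ii), regard them as functions of $\eta$. By (A1) and Grönwall's inequality, $\bfx_{m,t}$ is Lipschitz in $\eta$, uniformly in $t$. By (A1) again, the components are Lipschitz in $\eta$, uniformly in $k$, $j$ and $n$. Composed with the projection onto $[-1,1]^D$, they lie in $C\cG_1$ in dimension $D$. Proposition~\ref{prop:round}(ii) with $\beta=1/D$ gives $\max_t\|\bfM_t(\bfx_{m,0})\|\le Ch^{1/2+1/D}$ for all $\eta$, all $m$ and all schedules in the support. Lemma~\ref{lem:compare} and \eqref{eq:loss} give the uniform estimate. Applying that estimate to the near-minimizer and to an arbitrary competitor proves the last claim.
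\end{proof}

\subsection*{Proofs of Section~\ref{ss:blind}}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
For $\eta\in\{\pm1\}^n$, let $\vartheta_t=(\eta_k,-\eta_k)$ on $I_k$. Then $\bfF_t=0$ and
\[
\hat\bfx_1-\bfx_1=2h\sum_{k\le n}\eta_k(-1)^{\omega_k-1}\bfu .
\]
For each schedule, the mean over $\eta$ of the squared norm is $4h^2n=4h$. The same holds after taking the expectation over $\omega$, so some $\eta$ gives a mean-square error of at least $4h$.
\end{proof}

\end{document}
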